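# The Approximation Threshold of Budgeted Experiment Design for Causal Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Budgeted experiment design asks for $k$ single-variable interventions that orient as many edges as possible, on average over a Markov equivalence class. A greedy algorithm is known to achieve a $(1-1/\mathrm e)$-approximation. We prove that this ratio is optimal unless P = NP, even when a constant portion of the graph is learnable. The reason is that every coverage function is, up to scaling and an arbitrarily small error, the objective of a connected essential graph of polynomial size. We also show that the objective can be evaluated exactly in polynomial time, so the threshold is attained deterministically. Finally, the hardness compounds under adaptivity: with $r$ batches of $k$ interventions, beating $(1-1/\mathrm e)^r$ is NP-hard. Batch-adaptive design therefore has no constant-factor approximation unless P = NP.

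## 1. Introduction

Observational data determine a causal directed acyclic graph (DAG) only up to Markov equivalence, and interventions are needed to orient the remaining edges. Much of the literature seeks the cheapest experiments that orient all of them (Eberhardt et al., 2005; Shanmugam et al., 2015). Ghassami et al. (2018) asked instead how much can be learned from $k$ non-adaptive single-variable interventions. They proved that the average number of oriented edges is submodular. Greedy selection, run on Monte Carlo estimates, therefore achieves the ratio $1-1/\mathrm e-\epsilon$. Their work leads to three questions:

1. Can the structure of essential graphs be used to beat this generic guarantee?
2. Can the objective be evaluated efficiently without sampling?
3. Does a constant-factor guarantee survive when experiments are run in successive batches?

On the first question, Ghassami et al. (2019a) solved the worst-case version on trees, but the ratio for the average gain on general graphs has not been improved. We know of no hardness result for it either. Lindgren et al. (2018) proved NP-hardness of full identification with costs and multi-variable experiments. As Sussex et al. (2021) point out, this does not directly transfer to budgeted design.

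On the second question, the exact method of Ghassami et al. (2019b) sums over the outcomes of the interventions, of which there can be exponentially many. Wienöbst et al. (2023) showed how to count and sample Markov equivalent DAGs in polynomial time, which makes the Monte Carlo estimate efficient on all graphs. They also showed that counting under general orientation constraints is #P-hard.

The third question arises because these methods are applied batch after batch (Agrawal et al., 2019; Sussex et al., 2021). The existing guarantees compare one batch with the best single batch, and not with the best overall policy.

**Contributions.** All results concern the original model, with unit costs, the uniform prior, and every variable available for intervention.

- We show that every coverage function can be approximated by the objective of a connected essential graph (Theorem 1).
- We deduce that beating $1-1/\mathrm e$ is NP-hard, as is estimating the learnable portion of the edges to within a small additive constant (Theorem 2).
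- We evaluate the objective exactly in polynomial time, for target sets of any size (Theorem 3).
- We show that beating $(1-1/\mathrm e)^r$ is NP-hard with $r$ batches (Theorem 4 and Corollary 1).

## 2. Problem Description

The undirected components of an essential graph are chordal. The DAGs in its class are obtained by orienting these components independently, without directed cycles or v-structures (Andersson et al., 1997). The objective defined below is thus a sum over components, and we work with one connected chordal graph $G=(V,E)$ of order $n$.

An *orientation* always means an acyclic orientation in which every parent set is a clique. The set $\mathcal G$ of orientations of $G$ is a Markov equivalence class with essential graph $G$. We write $Pa(x)$ for the parents of $x$, $Pa[x]=Pa(x)\cup\{x\}$, and $De[x]$ for the descendants of $x$, including $x$. The set of outside neighbors of $C\subseteq V$ is $\partial C$. An edge is identified with its pair of endpoints.

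**Definition 1.** An intervention on $x$ reveals $Pa(x)$. A set $\mathcal I\subseteq V$ *resolves* an edge in $\Gamma\in\mathcal G$ if that edge has the same direction in all members of $\mathcal G$ that agree with $\Gamma$ on the parents of every $x\in\mathcal I$. The set of resolved edges is $R(\mathcal I,\Gamma)$.

These are exactly the edges found by the Meek rules (Meek, 1995). The design problem is

$$
\mathrm{OPT}=\max_{|\mathcal I|\le k}\mathcal D(\mathcal I),\qquad 
\mathcal D(\mathcal I)=\frac1{|\mathcal G|}\sum_{\Gamma\in\mathcal G}|R(\mathcal I,\Gamma)|.
$$

**Proposition 1** (Ghassami et al., 2018, Lemma 2; see Choo and Shiragur, 2023, for a corrected proof). $R(\mathcal I,\Gamma)=\bigcup_{x\in\mathcal I}R(\{x\},\Gamma)$.

We use two standard facts about chordal graphs (Blair and Peyton, 1993).

- **(C1)** A graph is chordal if and only if it has an orientation in the above sense. In that case, every ordered clique begins a topological order of some orientation.
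- **(C2)** A set $Y$ is a minimal separator if and only if at least two components $C$ of $G-Y$ have $\partial C=Y$. A chordal graph has at most $n$ maximal cliques and at most $n$ minimal separators. All of these are cliques and can be listed in polynomial time.

**Definition 2.** A *coverage instance* consists of a universe $U$ of $N$ elements, a family $Q$ of sets covering $U$, and a budget $k\le|Q|$. Let $Q_j$ be the subfamily of sets containing $j\in U$. For $J\subseteq Q$, put

$$
\operatorname{cov}(J)=\frac1N\,|\{j:J\cap Q_j\ne\emptyset\}|,\qquad \gamma=\max_{|J|\le k}\operatorname{cov}(J).
$$

**Proposition 2** (Feige, 1998; see also Feige and Vondrák, 2010). *For every $\eta>0$, it is NP-hard to distinguish $\gamma=1$ from $\gamma\le1-1/\mathrm e+\eta$. This holds even if every set has at most $K$ elements and every element lies in at most $K$ sets, for a constant $K=K(\eta)$.*

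**Proposition 3** (Manurangsi, 2020, Corollary 2). *Assume Gap-ETH. For any $\epsilon>0$ and any function $\psi$, no algorithm with running time $\psi(k)\cdot(\text{input size})^{o(k)}$ approximates maximum coverage within $1-1/\mathrm e+\epsilon$, even when $\gamma=1$ is promised.*

We always assume that all $Q_j$ have the same size $s\geq1$. This is arranged by adding copies of singleton sets, which changes neither $\gamma$ nor the coverage of the original subfamilies.

## 3. Proposed Approach

We first determine which interventions resolve a given edge.

**Lemma 1.** *The following hold in every orientation.*

*(a) If the first edge of an induced path points forward, then so do all its edges.*

*(b) Every connected set $Z$ has a unique vertex $\operatorname{src}(Z)$ with no parent in $Z$. All of $Z$ is reachable from it within $Z$.*

*(c) $De[x]$ is the component of $G-Pa(x)$ containing $x$, and $\partial De[x]=Pa(x)$.*

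For an edge $e$, delete all common neighbors of its endpoints, and let $Z_e$ be the component that contains $e$. This set depends only on the undirected graph.

**Lemma 2.** *A vertex $x$ resolves $e$ if and only if $De[x]$ meets $e$ and $Pa[x]$ meets $Z_e$.*

Both lemmas are proved in Appendix A. Choo and Shiragur (2023) showed that the vertices resolving an edge form a path in the Hasse diagram of the DAG. Lemma 2 is an explicit form of their characterization.

### 3.1. Embedding Coverage Functions

By Proposition 1, $\mathcal D$ is a coverage function. A converse faces two obstacles. We cannot choose the prior, and we cannot forbid interventions on the auxiliary vertices of a construction. We address the first with large cliques that concentrate the uniform prior on a few scenarios. We address the second with a gadget whose edges are cheap to resolve when it is oriented one way and expensive when it is oriented the other way.

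Fix integers $L,w\ge1$. The *gadget* $H$ has three kinds of parts.

- The *anchor* is a clique $A\cup A'$ on $2w$ vertices, with $|A|=|A'|=w$.
- For $1\le t\le L$, *cell* $t$ consists of a clique $B_t$ of size $w$, an independent set $F_t$ of size $w^2$, and all $w^3$ edges between them. We call these $w^3$ edges *heavy*.
- There are *joints* $a_0,\dots,a_L$. We join $a_0$ to $A$. For each $t$, we join $a_{t-1}$ to $B_t$, and $a_t$ to $B_t\cup F_t$.

The vertex $a_L$ is the *exit*, and $H^\circ=H-a_L$ is the *interior*. A gadget has $\Lambda=Lw^3$ heavy edges. All other edges in our constructions are *light*.

A *layout* of a coverage instance is a partition of $U$ into $d$ ordered *rows* of equal length $\ell$, such that the families $Q_j$ within each row are pairwise disjoint. Every instance has the layout with $\ell=1$ and $d=N$. Given a layout, we build $G$ as follows.

1. Take a copy $H_j$ of the gadget for each $j\in U$. Identify the exits of the last gadgets of all rows into one vertex $h$.
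2. Add one vertex for each member of $Q$, and make $Q\cup\{h\}$ a clique.
3. Join $Q_j$ to every vertex of $H_j$ outside its anchor.
4. Let $S_j$ consist of the exit of the gadget preceding $H_j$ in its row, together with all $Q_{j'}$ for $j'$ earlier in that row. Join $S_j$ to all of $H_j\cup Q_j$. For the first element of a row, $S_j=\emptyset$.

There are no edges between distinct interiors or between distinct cells. The neighbors of $H_j^\circ$ outside $H_j$ are $Q_j\cup S_j$, and they are adjacent to every cell vertex and joint of $H_j$.

Within $H_j$, let $C_t$ consist of the anchor, the joints $a_0,\dots,a_{t-1}$, and cells $1,\dots,t-1$. For a heavy edge $e=bf$ with $b\in B_t$ and $f\in F_t$, it follows that

$$
Z_e=C_t\cup\{b\}\cup F_t. \tag{1}
$$

In a given orientation, call $H_j$ *active* if $a_0$ has a parent in $A$, and *passive* if its exit is $\operatorname{src}(H_j)$.

**Lemma 3.** *(a) If $H_j$ is active, then each $q\in Q_j$ resolves all its heavy edges. Moreover, its exit and every vertex of $Q_j$ have a parent in $H_j^\circ$.*

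*(b) If $H_j$ is passive and $x$ resolves one of its heavy edges, then $Pa[x]$ meets the cell of that edge.*

*Proof.* (a) Let $\alpha\to a_0$ with $\alpha\in A$, and let $bf$ be heavy. The path $\alpha,a_0,q,f$ is induced, so $a_0\to q\to f$. By (1) and Lemma 2, $q$ resolves $bf$. For any $b_t\in B_t$, the path $\alpha,a_0,b_1,a_1,\dots,b_L,a_L$ is also induced, so $b_L\to a_L$.

(b) Let the edge $e$ lie in cell $t$. We show that no edge is directed out of $C_t$. The induced paths $a_L,b_L,a_{L-1},\dots,b_t,a_{t-1}$ are directed, so all edges between $B_t$ and $a_{t-1}$ point to $a_{t-1}$. Next, suppose $c\to y$ with $c\in C_t$ and $y\in Q_j\cup S_j$. Since $c$ descends from $a_L$, acyclicity forces $a_L\to y$. Then $y$ has the nonadjacent parents $c$ and $a_L$, a contradiction.

Thus no vertex of $C_t$ is an ancestor of an endpoint of $e$. By Lemma 2, $Pa[x]$ avoids $C_t$ and meets $Z_e$. The claim follows from (1). ∎

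Call an orientation *good* if all gadgets of some row are active, and *bad* otherwise. Put $\tau=|Q|+N(L+1)$.

**Lemma 4.** *Let $w\ge900\tau^2$. Then $G$ is connected and chordal, and has at most $4\tau^2w^2$ light edges. Furthermore:*

*(a) A good orientation has one active row, and all gadgets of the other rows are passive.*

*(b) Every row is active in the same number of good orientations.*

*(c) The ratio of the number of bad orientations to the number of good ones is at most $2^{-w/2}$.*

**Lemma 5.** *In a good orientation, the number of heavy edges resolved by $\mathcal I$ is at least*

$$\Lambda\cdot|\{j: H_j\text{ active},\ \mathcal I\cap Q_j\ne\emptyset\}|$$

*and at most*

$$\Lambda\cdot|\{j: H_j\text{ active},\ \mathcal I\cap(Q_j\cup H_j^\circ)\ne\emptyset\}|+|\mathcal I|w^3.$$

The proofs are in Appendices B and C.

For $\mathcal I\subseteq V$, define $\widetilde{\mathcal I}\subseteq Q$ by deleting exits and replacing each vertex of an interior $H_j^\circ$ by a fixed member of $Q_j$. Then $|\widetilde{\mathcal I}|\le|\mathcal I|$, and $\widetilde{\mathcal I}=\mathcal I$ when $\mathcal I\subseteq Q$.

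**Theorem 1.** *Given a coverage instance, a layout with $d$ rows, and $\delta\in(0,1)$, one can construct a connected chordal graph $G$ with $Q\subseteq V$ and a number $\sigma>0$ such that:*

*(i) $\mathcal D(J)\ge\sigma(\operatorname{cov}(J)-\delta)$ for all $J\subseteq Q$;*

*(ii) $\mathcal D(\mathcal I)\le\sigma(\operatorname{cov}(\widetilde{\mathcal I})+\delta)$ for all $\mathcal I\subseteq V$ with $|\mathcal I|\le|Q|$;*

*(iii) $d\sigma\le|E|\le(d+\delta)\sigma$.*

*The running time is polynomial in the instance size and $1/\delta$.*

*Proof.* Set $L=\lceil3|Q|/\delta\rceil$, $w=\lceil900\tau^2/\delta\rceil$ and $\sigma=\ell\Lambda$. There are $N\Lambda=d\sigma$ heavy edges and at most $\delta\Lambda/3$ light edges, which gives (iii).

Conditioned on a good orientation, each gadget is active with probability $1/d$, by Lemma 4. By Lemma 5, the conditional expected number of resolved heavy edges is at least $\sigma\operatorname{cov}(J)$ for the set $J$. For the set $\mathcal I$, it is at most $\sigma\operatorname{cov}(\widetilde{\mathcal I})+\delta\Lambda/3$.

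Bad orientations have probability at most $2^{-w/2}\le\delta/(3N)$. Removing the conditioning therefore changes these expectations by at most $\delta\Lambda/3$. Light edges add between $0$ and $\delta\Lambda/3$. Since $\Lambda\le\sigma$, (i) and (ii) follow. ∎

**Theorem 2.** *Let $\epsilon>0$. The following hold for connected chordal essential graphs.*

*(a) There is a constant $\beta_0>0$ such that, given $G$, $k$ and $\beta\ge\beta_0$, it is NP-hard to distinguish $\mathrm{OPT}\ge\beta|E|$ from $\mathrm{OPT}\le(1-1/\mathrm e+\epsilon)\beta|E|$.*

*(b) Under Gap-ETH, no algorithm with running time $\psi(k)\,n^{o(k)}$ finds a $(1-1/\mathrm e+\epsilon)$-approximate design.*

*Proof.* (a) Take an instance from Proposition 2 with $\eta$ small. Each $Q_j$ intersects fewer than $K^2$ others. Greedy coloring thus splits $U$ into at most $K^2$ classes, within each of which the $Q_j$ are disjoint. Cut every class into rows of length $\ell=\lceil\eta N/K^2\rceil$ and discard the leftover elements, of which there are fewer than $\eta N$.

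The remaining instance has a layout with $d\le K^2/\eta$ rows. Its value is either $1$ or at most $(1-1/\mathrm e+\eta)/(1-\eta)$. Apply Theorem 1 with $\delta=\eta$, and put

$$\beta=\frac{(1-\eta)\sigma}{|E|}\ \ge\ \frac{1-\eta}{K^2/\eta+1}=:\beta_0 .$$

In the first case $\mathrm{OPT}\ge\beta|E|$. In the second, $\mathrm{OPT}\le(1-1/\mathrm e+O(\eta))\beta|E|$.

(b) Apply Theorem 1 with $\ell=1$ and a small constant $\delta$ to an instance with $\gamma=1$. The budget $k$ is unchanged. An approximate design $\mathcal I$ gives $\operatorname{cov}(\widetilde{\mathcal I})\ge(1-1/\mathrm e+\epsilon)(1-\delta)-\delta$, contradicting Proposition 3. ∎

Part (a) also rules out estimating the learnable portion $\mathrm{OPT}/|E|$ to arbitrary additive accuracy in polynomial time, unless P = NP. Part (b) says that improving on the greedy ratio requires an exponent of the same order as exhaustive search.

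### 3.2. An Exact $\mathcal D(\mathcal I)$ Calculator

We now show that evaluating a design is easy. Our recursion builds on the clique-picking decomposition of Wienöbst et al. (2023). We replace their forbidden prefixes by a signed identity, and use Lemma 2 to follow one edge through the recursion.

A *block* is a nonempty connected set $C$ for which $\partial C$ is a clique, possibly empty. Let $\mathcal O(C)$ be the set of acyclic ways to direct the edges meeting $C$ so that boundary edges point into $C$ and every vertex of $C$ has a clique as its parent set. In particular, $\mathcal O(V)=\mathcal G$. Any member of $\mathcal O(C)$ can be *glued* to any orientation of $G-C$ to give an orientation of $G$. Hence Lemma 1 applies inside $C$, and gives $Pa(\operatorname{src}(C))=\partial C$.

For a member of $\mathcal O(C)$, call a nonempty $X\subseteq C$ *initial* if $\partial C\cup X$ is a clique and no edge points from $C\setminus X$ to $X$. For a nonempty clique $Y$, define

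$$\mu(Y)=1-|\{\text{components }C'\text{ of }G-Y:\ \partial C'=Y\}|.$$

**Lemma 6.** *For every member of $\mathcal O(C)$, we have $\sum_{X\text{ initial}}\mu(\partial C\cup X)=1$.*

The proof is in Appendix D.

**Theorem 3.** *For every essential graph and every target set $\mathcal I$, the value $\mathcal D(\mathcal I)$ can be computed exactly in time polynomial in $n$.*

*Proof.* A nonmaximal clique $Y$ has a common neighbor, so some component of $G-Y$ has boundary $Y$. By (C2), $\mu(Y)\neq0$ therefore only for maximal cliques and minimal separators. In the sums below, $X$ ranges over the nonempty subsets of $C$ for which $\partial C\cup X$ is one of these at most $2n$ sets. The products range over components $C'$ of $C\setminus X$.

A member of $\mathcal O(C)$ in which $X$ is initial consists of an arbitrary ordering of $X$ and an arbitrary member of each $\mathcal O(C')$. By Lemma 6, $m(C)=|\mathcal O(C)|$ satisfies

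$$m(C)=\sum_X\mu(\partial C\cup X)\,|X|!\prod_{C'}m(C'). \tag{2}$$

Fix an edge $e$. Let $C$ be a block meeting $e$, and let $Z\in\{Z_e,C\}$ with $Z\subseteq C$. Call $x\in\mathcal I\cap C$ a *witness* if $De[x]$ meets $e$ and $Pa[x]$ meets $Z$. Let $\phi(C,Z)$ count the members of $\mathcal O(C)$ that have no witness. Proposition 1 and Lemma 2 give

$$\mathcal D(\mathcal I)=\sum_{e\in E}\Big(1-\frac{\phi(V,Z_e)}{m(V)}\Big).$$

Suppose $X$ is initial. Let $C^*$ be the component of $C\setminus X$ that meets $e$, or the empty set if there is none. Put $T=X\cap(e\cup\partial C^*)$. No edge is directed out of a component, so all witnesses lie in $X\cup C^*$.

A vertex $x\in\mathcal I\cap X$ is a witness exactly when, in the ordering of $X$, some vertex of $Z$ occurs at or before $x$ and some vertex of $T$ occurs at or after $x$. Let $\rho(X)$ count the orderings with no such $x$.

Now consider $x\in C^*$. If $Z$ misses $X$, then $Z\subseteq C^*$, and we put $Z^*=Z$. Suppose instead that $Z$ meets $X$. Whenever $De[x]$ meets $e$, the connected set $Z$ has vertices both inside and outside $De[x]$, so it meets $Pa(x)$. The second witness condition is then automatic, and we put $Z^*=C^*$. With $\phi(\emptyset,\emptyset)=1$, Lemma 6 yields

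$$\phi(C,Z)=\sum_X\mu(\partial C\cup X)\,\rho(X)\,\phi(C^*,Z^*)\prod_{C'\ne C^*}m(C'). \tag{3}$$

To compute $\rho(X)$, divide $X$ into eight types by membership in $\mathcal I$, $Z$ and $T$, and build the ordering from left to right. Whether a vertex may come next depends only on its type and on the number of unplaced vertices of each type. This gives a dynamic program with at most $(n+1)^8$ states.

Every block reached by (2) and (3), other than $V$, is a component of $G-Y$ for one of at most $2n$ sets $Y$. There are therefore $O(n^2)$ subproblems per edge, and all numbers have $O(n\log n)$ bits. ∎

With exact values, the greedy algorithm of Ghassami et al. (2018) is a deterministic polynomial-time $(1-1/\mathrm e)$-approximation (Nemhauser et al., 1978). This matches Theorem 2.

## 4. Experiment Design in Batches

An *$r$-batch policy* intervenes on at most $k$ vertices in each of $r$ rounds, and sees their parent sets before choosing the next batch. Let $\mathrm{OPT}_r$ be the largest expected number of edges that such a policy resolves under the uniform prior.

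We nest the construction of Section 3.1 so that each batch must solve a coverage problem to learn where the next batch should go. Fix a coverage instance, integers $r,\lambda\ge1$, and $\delta\in(0,1)$. Put

$$M=k\lambda^2,\qquad\kappa=|Q|+1+NM,\qquad L=\lceil3rk/\delta\rceil,\qquad w=\lceil900\kappa^{r+1}\tau^2/\delta\rceil.$$

Let $G_1$ be the graph of Section 3.1 with $\ell=1$, and call $h$ its *port*. To build $G_{t+1}$, take a new clique $Q\cup\{h\}$, whose vertex $h$ is the new port. For each $(j,i)\in U\times[M]$, add a copy of $G_t$ and join its port to the subset $Q_j$ of the new clique. An orientation of $G_{t+1}$ is *good* if it is good on one of these copies, called the *active* copy.

**Lemma 7.** *The graphs $G_1,\dots,G_r$ are connected and chordal.*

*(a) A uniformly random good orientation of $G_{t+1}$ is generated as follows, with all choices uniform and independent.*

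- *Choose $(j,i)$ and a good orientation of that copy, and direct the edges from its port to $Q_j$.*
- *Order the new clique so that $Q_j$ comes first.*
- *For each other copy, direct the edges from the clique to its port, and choose an orientation of the copy with the port as source.*

*(b) A good orientation of $G_r$ has exactly one active gadget, and Lemma 5 holds for it.*

*(c) $G_r$ has at most $\kappa^r$ gadgets and at most $\delta\Lambda/3$ light edges. Its bad orientations have probability at most $\delta/(3\kappa^r)$.*

The proof is in Appendix E.

**Theorem 4.** *The graph $G_r$ can be built in time polynomial in $\kappa^r$ and $1/\delta$, and it satisfies*

$$\gamma^r-\delta\ \le\ \mathrm{OPT}_r/\Lambda\ \le\ (\gamma+4/\lambda)^r+\delta.$$

*Proof.* The running time follows from the choice of parameters. Condition on a good orientation, and let $V(G_r)=X_r\supset\dots\supset X_1$ be the nested active copies. Inside $X_1$, put $X_0=Q_j\cup H_j^\circ$, where $H_j$ is the active gadget.

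There are three sources of error: the conditioning, the light edges, and the term $|\mathcal I|w^3\le rkw^3$ in Lemma 5. Each contributes at most $\delta\Lambda/3$. It therefore suffices to show that some policy reaches $Q_j\subseteq X_0$ with probability $\gamma^r$, and that no policy reaches $X_0$ with probability above $(\gamma+4/\lambda)^r$.

*Lower bound.* Knowing $X_t$, intervene on an optimal coverage solution in its top clique. This meets the relevant set $Q_j$ with probability $\gamma$. For $t\ge2$, a vertex of $Q_j$ has exactly one port of a subcopy among its parents, and this port identifies $X_{t-1}$. All $r$ rounds succeed with probability $\gamma^r$.

*Upper bound.* We may assume that the policy is deterministic. Let $T_t$ be the first round whose batch meets $X_t$, or $\infty$ if there is none. Define

$$\Delta_t=T_{t-1}-T_t\quad(2\le t\le r),\qquad \Delta_1=T_0-T_1+1.$$

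Let $\mathcal F_t$ record $X_t$ and the directions of all edges not contained in $X_t$. It determines the answers to all interventions outside $X_t$. Hence it determines $T_r,\dots,T_t$ and, when $T_t<\infty$, the batch $J$ of round $T_t$. By Lemma 7(a), the orientation of $X_t$ given $\mathcal F_t$ is a uniform good orientation. We claim that whenever $T_t<\infty$,

$$P(\Delta_t=0\mid\mathcal F_t)\le k/M,\qquad P(\Delta_t\le1\mid\mathcal F_t)\le\gamma+2k/M. \tag{4}$$

For $t=1$, we have $\Delta_1\ge1$. Equality requires $J$ to meet $Q_j\cup H_j^\circ$ for a uniform $j$. Replacing interior vertices by members of the corresponding $Q_j$ shows that this has probability at most $\gamma$.

For $t\ge2$, the first bound holds because $J$ meets at most $k$ subcopies. For the second, generate the orientation of $X_t$ in two stages.

1. Choose $j$ and the order of the clique. Direct all edges between the clique and the ports toward the ports, and give every subcopy a uniform orientation with its port as source.
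2. Choose $i\in[M]$. Replace the orientation of copy $(j,i)$ by a uniform good one, and reverse the edges between its port and $Q_j$.

The second stage changes parent sets only in $Q_j$ and in copy $(j,i)$. Let $J'$ be the batch that the policy would choose next if $J$ were answered according to the first stage, with $J'=\emptyset$ if there is no such batch. Both $J$ and $J'$ are fixed before $i$ is drawn.

If $J$ misses $Q_j$ and $J\cup J'$ misses copy $(j,i)$, then the actual next batch is $J'$, and $\Delta_t\ge2$. These two conditions fail with probability at most $\gamma$ and $2k/M$, respectively. This proves (4).

Set $\xi_t=\lambda^{1-\Delta_t}$ if $T_{t-1}<\infty$, and $\xi_t=0$ otherwise. By (4),

$$\mathbb E[\xi_t\mid\mathcal F_t]\le\frac{\lambda k}M+\gamma+\frac{2k}M+\frac1\lambda\le\gamma+\frac4\lambda .$$

Since $\mathcal F_t$ determines $\xi_{t+1},\dots,\xi_r$, conditioning successively for $t=1,\dots,r$ gives $\mathbb E\prod_t\xi_t\le(\gamma+4/\lambda)^r$. If $T_0\le r$, then $\sum_t\Delta_t=T_0-T_r+1\le r$, so $\prod_t\xi_t\ge1$. Markov's inequality completes the proof. ∎

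**Corollary 1.** *(a) For every fixed $r\ge1$ and $\epsilon>0$, approximating $\mathrm{OPT}_r$ within $(1-1/\mathrm e)^r+\epsilon$ is NP-hard. No polynomial-time policy achieves this ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(b) If $r$ is part of the input, approximating $\mathrm{OPT}_r$ within any positive constant is NP-hard. Under the Exponential Time Hypothesis (ETH), there is $c>0$ such that no polynomial-time algorithm approximates it within $n^{-c/\log\log n}$.*

*Proof.* For (a), combine Proposition 2 and Theorem 4, with $\eta$, $\delta$ and $1/\lambda$ sufficiently small constants. The value of a polynomial-time policy can be estimated to within $\delta\Lambda$ by running it on polynomially many uniform orientations. These can be sampled in polynomial time (Wienöbst et al., 2023).

The first claim of (b) follows from (a). For the second, reduce a 3-SAT formula on $\nu$ variables to a coverage instance of size $\nu^{O(1)}$ with $\gamma=1$ or $\gamma\le0.64$. Take $\lambda=200$, $r=\lceil\sqrt\nu\rceil$ and $\delta=(2/3)^r$. Then $\mathrm{OPT}_r/\Lambda$ is at least $1-\delta$ or at most $2\delta$.

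The graph has order $n\le2^{O(r\log r)}=2^{o(\nu)}$. Thus $r=\Omega(\log n/\log\log n)$, and the ratio between the two cases is $n^{-\Omega(1/\log\log n)}$. Distinguishing them in time polynomial in $n$ would contradict ETH. ∎

## 5. Conclusion

The polynomial-time approximation threshold of budgeted experiment design is exactly $1-1/\mathrm e$, unless P = NP. The value of any design can be computed exactly and efficiently, but essential graphs can express arbitrary coverage problems, even under the uniform prior. With $r$ batches, the hardness bound becomes $(1-1/\mathrm e)^r$.

For $r\ge2$ we have no matching algorithm, and whether this ratio is attainable remains open. Our hard instances also have large cliques and long induced paths, so better guarantees may be possible when either is bounded.

## References

- Agrawal, R., Squires, C., Yang, K., Shanmugam, K., and Uhler, C. ABCD-strategy: Budgeted experimental design for targeted causal structure discovery. *AISTATS*, 2019.
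- Andersson, S. A., Madigan, D., and Perlman, M. D. A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics*, 1997.
- Blair, J. R. S. and Peyton, B. An introduction to chordal graphs and clique trees. In *Graph Theory and Sparse Matrix Computation*, 1993.
- Choo, D. and Shiragur, K. Subset verification and search algorithms for causal DAGs. *AISTATS*, 2023.
- Eberhardt, F., Glymour, C., and Scheines, R. On the number of experiments sufficient and in the worst case necessary to identify all causal relations among N variables. *UAI*, 2005.
- Feige, U. A threshold of ln n for approximating set cover. *Journal of the ACM*, 1998.
- Feige, U. and Vondrák, J. The submodular welfare problem with demand queries. *Theory of Computing*, 2010.
- Ghassami, A., Salehkaleybar, S., Kiyavash, N., and Bareinboim, E. Budgeted experiment design for causal structure learning. *ICML*, 2018.
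- Ghassami, A., Salehkaleybar, S., and Kiyavash, N. Interventional experiment design for causal structure learning. arXiv:1910.05651, 2019a.
- Ghassami, A., Salehkaleybar, S., Kiyavash, N., and Zhang, K. Counting and sampling from Markov equivalent DAGs using clique trees. *AAAI*, 2019b.
- Lindgren, E. M., Kocaoglu, M., Dimakis, A. G., and Vishwanath, S. Experimental design for cost-aware learning of causal graphs. *NeurIPS*, 2018.
- Manurangsi, P. Tight running time lower bounds for strong inapproximability of maximum k-coverage, unique set cover and related problems (via t-wise agreement testing theorem). *SODA*, 2020. arXiv:1910.11850.
- Meek, C. Causal inference and causal explanation with background knowledge. *UAI*, 1995.
- Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.
- Shanmugam, K., Kocaoglu, M., Dimakis, A. G., and Vishwanath, S. Learning causal graphs with small interventions. *NeurIPS*, 2015.
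- Sussex, S., Krause, A., and Uhler, C. Near-optimal multi-perturbation experimental design for causal structure learning. *NeurIPS*, 2021.
- Wienöbst, M., Bannach, M., and Liśkiewicz, M. Polynomial-time algorithms for counting and sampling Markov equivalent DAGs with applications. *JMLR*, 2023.

# Appendices

## A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* (a) The first backward edge would create a v-structure.

(b) Two vertices without parents in $Z$ would be joined by an induced path in $Z$ whose first edge points forward and whose last edge points backward. This contradicts (a). Following parents within $Z$ from any vertex therefore leads to the unique source.

(c) Let $z\in\partial De[x]$. Every edge between $z$ and $De[x]$ points away from $z$. Take a directed path $x=y_0\to\dots\to y_p$ with $y_p$ adjacent to $z$. If $z\to y_i$ with $i\ge1$, then $z$ is adjacent to $y_{i-1}$, and hence $z\to y_{i-1}$. By induction, $z\in Pa(x)$. Thus the connected set $De[x]$ has boundary exactly $Pa(x)$. ∎

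*Proof of Lemma 2.* Write $e=uv$ and $C=De[x]$. By Lemma 1(c), $C$ is a block, and it is the descendant set of $x$ in every orientation with the same $Pa(x)$.

Suppose $C$ misses $e$. By (C1), $G-C$ has an orientation in which $e$ is reversed. Gluing it to the existing directions of the edges meeting $C$ preserves $Pa(x)$. So $e$ is not resolved.

Suppose $C$ meets $e$ but $Pa[x]$ misses $Z_e$. By connectivity, $Z_e\subseteq C\setminus\{x\}$. Let $z=\operatorname{src}(Z_e)$. The block $C'=De[z]$ contains $Z_e$ but not $x$. The parents of $z$ lie in $\partial Z_e$, so they are common neighbors of $u$ and $v$, and $Pa(z)\cup e$ is a clique. Apply (C1) to $G[C'\cup Pa(z)]$, listing $Pa(z)$ first and then the endpoints of $e$ in reversed order. This gives a member of $\mathcal O(C')$ that reverses $e$. Substituting it leaves $Pa(x)$ unchanged, so $e$ is not resolved.

Finally, suppose both conditions hold. If an endpoint of $e$ is $x$ or lies outside $C$, then $e$ is resolved, since boundary edges point into $C$. Assume therefore that $e\subseteq C\setminus\{x\}$.

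The edge $e$ is a bridge of $G[Z_e]$. Otherwise a shortest other $u$–$v$ path in $Z_e$ would have at least three edges and would form a chordless cycle with $e$. Let $Z_u\ni u$ and $Z_v\ni v$ be the two sides of the bridge. The nonempty clique $Pa[x]\cap Z_e$ avoids $e$, so it lies on one side, say $Z_u$. Then $Z_v$ avoids $Pa[x]$, and so $Z_v\subseteq C\setminus\{x\}$.

Consider any orientation with the same $Pa(x)$. The vertices of $Z_v$ are proper descendants of $x$ and cannot reach $Pa[x]$. Hence $\operatorname{src}(Z_e)\in Z_u$, and Lemma 1(b) forces $u\to v$. ∎

## B. Proof of Lemma 4

**Size.** Connectivity is clear. Let $Y$ consist of $Q$ and all joints, so that $|Y|\le\tau$. Then

$$w^2\le n\le\tau+2wN+NL(w+w^2)\le\tau(w+1)^2\le2\tau w^2\le w^3.$$

At most $\tau n\le2\tau^2w^2$ edges meet $Y$. The other light edges lie inside anchors or inside the sets $B_t$, and there are at most $2\tau w^2$ of them.

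**Chordality and a lower bound.** Choose a row and list the vertices as follows.

1. For each gadget $H_j$ of that row, from first to last, list its anchor, then $a_0,Q_j,B_1,a_1,\dots,B_L,a_L$.
2. List the rest of $Q$.
3. In every other row, take the gadgets from last to first. For each, list the exit of the preceding gadget if there is one, then $B_L,a_{L-1},\dots,B_1,a_0,A,A'$.
4. List all the sets $F_t$.

We check that the earlier neighbors of each vertex form a clique. In step 2 they lie in $Q\cup\{h\}$. For a preceding exit listed in step 3, they lie in $Q_j\cup S_j\cup\{a_L\}$. For every other vertex they lie in the union of $S_j$ with one of

$$A\cup A',\qquad A\cup\{a_0\},\qquad Q_j\cup B_t\cup\{a_{t-1}\},\qquad Q_j\cup B_t\cup\{a_t\}.$$

All of these unions are cliques. The list thus defines a good orientation, and $G$ is chordal by (C1).

We may order each anchor freely in step 1, each $A$ and $A'$ freely in step 3, and every $B_t$ freely. The number of good orientations is therefore at least

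$$\binom{2w}{w}^{\ell}(w!)^{N(L+2)}. \tag{5}$$

**Part (a).** Identify a row with the union $W$ of its gadgets, excluding $h$. Let $Q_W$ be the union of its sets $Q_j$. Then $|Q_W|=s\ell$ and $\partial W=Q_W\cup\{h\}$, and there are no edges between distinct rows. The exits $y_1,\dots,y_\ell=h$ of a row form an induced path.

If the $i$th gadget of $W$ is active, then $y_i$ has a parent $b$ in the interior of that gadget, by Lemma 3(a). The induced path $b,y_i,\dots,y_\ell$ is directed, so $h$ has a parent in $W$. Since $Pa(h)$ is a clique, in any orientation all active gadgets lie in one row.

Now suppose all gadgets of $W$ are active. Every vertex of $\partial W$ has a parent in $W$. Hence every edge between $\partial W$ and $V\setminus(W\cup\partial W)$ points away from $\partial W$. In another row, let $v$ be any neighbor of the exit $y_i$ within its own gadget. The induced path $y_\ell,\dots,y_i,v$ is directed, so that gadget is passive.

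**Part (b).** Keep $W$ active, and let $W'$ be another row. A vertex $q\in Q\setminus Q_W$ has all of $Q_W$ as parents. A parent of $q$ in $W'$ would therefore have at least $s\ell+1$ neighbors in $Q$, which is impossible. So all boundary edges of $W'$ point into $W'$.

Consequently, a good orientation with active row $W$ consists of:

- an orientation of $G[W\cup\partial W]$ with all gadgets active;
- an ordering of $Q\setminus Q_W$, placed after $\partial W$;
- a member of $\mathcal O(W')$ for each other row $W'$.

Conversely, every such choice gives a good orientation by gluing. All rows, together with their boundaries, are isomorphic by maps that preserve the gadgets. The count is thus independent of $W$.

**Part (c).** The components of $G-Y$ are the anchors and the cells. By the proof of (a), a bad orientation has at most $\ell-1$ active gadgets, and their set can be chosen in at most $2^N\le n^\tau$ ways.

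An anchor has $(2w)!$ orientations. If its gadget is not active, then $a_0\to A\to A'$, which leaves $(w!)^2$.

In a cell, first order $B_t$. A vertex of $F_t$ with a child in $B_t$ points to a nonempty suffix of this order. At most one such vertex exists, because the last vertex of $B_t$ cannot have two nonadjacent parents. A cell thus has at most $w!(1+w^3)\le w!\,n^2$ orientations.

An orientation of $G-Y$ has at most $n^{2\tau}$ extensions to $G$. To specify one, give an ordering of $Y$ and, for each $y\in Y$, its last parent $z$ outside $Y$, if it has any. The parents of $y$ outside $Y$ are then $z$ and those parents of $z$ in $G-Y$ that are adjacent to $y$.

The number of bad orientations is therefore at most $n^{5\tau}\binom{2w}{w}^{\ell-1}(w!)^{N(L+2)}$. Dividing by (5), and using $\log_2w\le\sqrt w$ and $\sqrt w\ge30\tau$, bounds the ratio by $2^{15\tau\sqrt w-w}\le2^{-w/2}$. ∎

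## C. Proof of Lemma 5

The lower bound follows from Lemma 3(a). For the upper bound, Proposition 1 lets us treat each $x\in\mathcal I$ separately. The clique $Pa[x]$ meets at most one cell, which accounts for at most $w^3$ heavy edges.

Suppose $x$ resolves a heavy edge in some other cell, say cell $t$ of $H_j$. By Lemmas 3(b) and 4(a), $H_j$ is active. By Lemma 2 and (1), $Pa[x]$ meets $C_t$, so $x\in H_j^\circ\cup Q_j\cup S_j$.

By Lemma 3(a), each vertex of $S_j$ has a parent in the interior of an earlier gadget of the active row. It therefore has no parent in $H_j^\circ$. Hence $x\in H_j^\circ\cup Q_j$, as required. ∎

## D. Proof of Lemma 6

The only initial set of size one is $\{\operatorname{src}(C)\}$. Every larger initial set extends exactly one initial set by a single vertex, namely the set obtained by deleting its last vertex.

Let $X$ be initial and put $Y=\partial C\cup X$. Every component of $G-Y$ with boundary $Y$ is a component of $C\setminus X$. For $y\in C\setminus X$, the set $X\cup\{y\}$ is initial exactly when $Pa(y)=Y$. This holds exactly when $y$ is the source of a component with boundary $Y$.

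Thus $X$ has $1-\mu(Y)$ extensions. If there are $p$ initial sets, counting extensions gives $\sum_X(1-\mu(\partial C\cup X))=p-1$, which is the claim. ∎

## E. Proof of Lemma 7

**Part (a).** We prove simultaneously, by induction, that the port has a parent in every good orientation. For $G_1$, this is Lemma 3(a).

Suppose copy $(j,i)$ in $G_{t+1}$ is good, and let $o$ be its port. Since $o$ has a parent inside the copy, Lemma 1(a) directs $o$ to $Q_j$, and $Q_j$ to the rest of the new clique. In particular, the new port has a parent.

No other port $o'$ of a copy can point to a vertex $q$ of the clique. If $q\in Q_j$, this would create the v-structure $o\to q\leftarrow o'$. If $q\notin Q_j$, then $o'$ would have to be adjacent to all $s+1$ vertices of $Q_j\cup\{q\}$, but it has only $s$ neighbors in the clique. Thus $o'$ has a parent in the clique, and so it has none in its own copy.

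Every good orientation therefore has the stated form. Conversely, all the stated choices are available by (C1) and give distinct good orientations, and their number does not depend on $(j,i)$. This also proves chordality. Connectivity is clear.

**Part (b).** If the source of a copy is its port, the same holds for every copy nested inside it, because each can be entered only through its port. Hence all gadgets outside the active copy of $G_1$ are passive. Inside that copy, Lemma 4(a) applies. Nesting adds no neighbors to any gadget interior, so (1) and the proofs of Lemmas 3 and 5 remain valid.

**Part (c).** The *core* of $G_{t+1}$ is its new clique together with the ports of its $NM$ copies. It is connected and has $\kappa$ vertices. The graph $G_r$ contains at most $\kappa^{r-1}$ cores and at most $\kappa^{r-1}$ copies of $G_1$. It therefore has at most $\kappa^r$ gadgets, and its number of light edges is at most

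$$\kappa^{r-1}(4\tau^2w^2+\kappa^2)\le5\kappa^{r+1}\tau^2w^2\le\delta\Lambda/3.$$

Let $\mathrm{good}_t$ and $\mathrm{bad}_t$ count the good and bad orientations of $G_t$, and let $z_t$ count those with the port as source. In any orientation of $G_{t+1}$, all ports of copies, with at most one exception, have a parent in the core. Each such port is the source of its copy. In a bad orientation, the remaining copy is bad. Therefore

$$\mathrm{bad}_{t+1}\le\kappa!\;\mathrm{bad}_t\,z_t^{NM-1},\qquad \mathrm{good}_{t+1}\ge\mathrm{good}_t\,z_t^{NM-1}.$$

Since $r\kappa^2\le\kappa^{r+1}\le w/4$, Lemma 4(c) gives

$$\frac{\mathrm{bad}_r}{\mathrm{good}_r}\le2^{r\kappa^2-w/2}\le2^{-w/4}\le\frac4w\le\frac{\delta}{3\kappa^r}.\qquad∎$$
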